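\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathtools,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\E}{\mathrm{e}}
\newcommand{\Act}{\mathcal{U}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\df}{\coloneqq}

\title{\LARGE \bf Nested Dynamic Programs for the Large Deviations of\\
Finite Controlled Markov Chains Without Irreducibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a controlled Markov chain with finite state and action spaces and arbitrary chain structure, we determine all large deviation exponents of the pair (current state, average vector cost) that randomized history-dependent controls can produce. They are exactly the solutions of a nested system of risk-sensitive dynamic programming inequalities. This describes the attainable rate functions of the average cost. It also yields optimal controls, under feasible closed constraints, for exponential growth rates of continuous functions of this average. When the state is left out, attainability of a given rate function is undecidable, even for communicating models.
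\end{abstract}

\section{Introduction}

The linear programming approach to average cost control rests on a description of everything a controller can achieve: the limiting expected state-action frequencies of a finite model form a polytope, whatever its chain structure \cite{Derman,HK}. For risk-sensitive control, variational formulas and linear programs for reward maximization were developed in \cite{Ananth,Borkar}. Models without irreducibility were also studied in \cite{Rothblum,CH05}, and by Arapostathis and Borkar \cite{AB}, who propose nested dynamic programming equations for cost minimization in which the transition kernel is truncated to the level sets of the value. These works concern optimal values, and do not supply a counterpart of the polytope. Risk-sensitive criteria are governed by the exponents with which unlikely frequencies occur. So the question is which exponents a controller can produce.

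In this work we answer this question for every finite model, with randomized history-dependent controls. The key is to keep one exponent function $I_i$ for each current state $i$. Near a point $x$ and at a level $z$, the controller is confined to the states with $I_i(x)\le z$. Among these, only the states whose functions share a tangent plane at $(x,z)$ interact to first order. The resulting conditions involve the least and greatest risk-sensitive values of a confined and killed chain, and we show that they are necessary and sufficient (Theorem~\ref{T3.1}). As a consequence, the attainable values of finitely many continuous, possibly nonlinear, risk-sensitive criteria form a compact set (Theorem~\ref{T5.1}). The dependence on the state cannot be eliminated effectively: whether a given function is an attainable rate function of the average cost alone is undecidable (Theorem~\ref{T6.1}).

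Earlier large deviation results mostly start from a given process. See \cite{Daures} and its references for reducible chains, and \cite{Franchini,BWZ} for urns and self-interacting chains, which correspond to particular history-dependent controls. Bounds that hold over all controls appear in \cite{Shimkin} for controlled i.i.d.\ processes and in \cite{MT} for weakly communicating models. We know of no earlier description of the attainable exponents for arbitrary chain structure.

Several of our tools are borrowed. The restriction of actions by level sets comes from \cite{CH05}, and the truncated and twisted kernels from \cite{AB}, although no result of these papers is used. Condition (D2) below is related to Blackwell's condition for approachability \cite{Blackwell,Spinat}; see \cite{KBJ} for a version for Markov dynamics. Forward and backward tangency conditions on an epigraph, and their use through inf-convolution, come from deterministic control \cite{Frankowska,CLSW}. Lemma~\ref{L4.2} adapts the test function methods of \cite{BS,Evans}.

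Section~\ref{S2} sets up the problem. Section~\ref{S3} gives the nested inequalities and proves their necessity, and Section~\ref{S4} proves their sufficiency. Section~\ref{S5} derives the equivalent programs for constrained problems. Section~\ref{S6} contains examples and the undecidability result.

\section{Risk-sensitive criteria and profiles}\label{S2}

Let $\{X_n\}$ be a controlled Markov chain on $S\df\{1,\dotsc,s\}$ with $X_0=o$, a finite action space $\Act$, and kernel $p(j\,|\,i,u)$. A $\Act$-valued process $Z=\{Z_n\}$ is an \emph{admissible control} if
$$\Prob(X_{n+1}=j\,|\,X_m,Z_m,\ m\le n)=p(j\,|\,X_n,Z_n).$$
It may use the whole past and independent randomization. All controls below are admissible. Given $c\colon S\times\Act\times S\to\RR^d$, let
$$Y_n\df\sum_{m=0}^{n-1}c(X_m,Z_m,X_{m+1}),\qquad M_n\df Y_n/n.$$
For instance, $M_n$ can be the vector of empirical state-action frequencies. Let $D$ be the convex hull of the range of $c$, let $C\df1+\max|c|$, and let $p_*$ be the least positive value of $p$.

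For a continuous $f\colon\RR^d\to\RR$, define
$$J_f(Z)\df\limsup_{n\to\infty}\frac1n\log\Exp\bigl[\E^{nf(M_n)}\bigr].$$
For linear $f$ this is the usual risk-sensitive criterion.

\begin{definition}
The \emph{profile} of $Z$ is the family $(I^Z_i)_{i\in S}$ given by
$$I_i^Z(x)\df\lim_{r\downarrow0}\liminf_{n\to\infty}\frac{-1}{n}\log\Prob\bigl(X_n=i,\,|M_n-x|<r\bigr).$$
\end{definition}

Each $I_i^Z\colon\RR^d\to[0,\infty]$ is lower semicontinuous (l.s.c.) and infinite outside $D$. If $K$ is closed, covering $K\cap D$ by finitely many small balls gives
\begin{multline}\label{E-upper}
\limsup_{n\to\infty}\frac1n\log\Exp\bigl[\E^{nf(M_n)};\,X_n=i,\,M_n\in K\bigr]\\
\le\sup_K\,(f-I_i^Z).
\end{multline}
If $I_i^Z(x)=z<\infty$, then along some subsequence there are $r_n\to0$ such that
\begin{equation}\label{E-lower}
\begin{gathered}
E_n\df\{X_n=i,\ |M_n-x|\le r_n\}\\
\text{satisfies}\quad\Prob(E_n)\ge\E^{-nz-o(n)}.
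\end{gathered}
\end{equation}
By \eqref{E-upper} and \eqref{E-lower}, the profile determines every criterion:
\begin{equation}\label{E-J}
J_f(Z)=\max_{i\in S,\,x\in D}\bigl(f(x)-I_i^Z(x)\bigr).
\end{equation}

Recall that $\{M_n\}$ satisfies the \emph{large deviation principle} (LDP) with an l.s.c.\ rate function $I$ if
\begin{align*}
\limsup_n\tfrac1n\log\Prob(M_n\in K)&\le-\inf_KI\quad\text{for closed }K,\\
\liminf_n\tfrac1n\log\Prob(M_n\in O)&\ge-\inf_OI\quad\text{for open }O.
\end{align*}
In that case $I=\min_iI_i^Z$, as one sees by taking small balls.

We next define the risk-sensitive values of confined and killed chains. For $W\subset S$, let
$$\Act_W(i)\df\Bigl\{u\in\Act\colon\sum_{j\in W}p(j\,|\,i,u)=1\Bigr\}.$$
Call $W$ \emph{viable} if $\Act_W(i)\ne\emptyset$ for all $i\in W$. Unions of viable sets are viable. An \emph{edge of $W$} is a pair $(i,j)$ with $i\in W$ and $p(j\,|\,i,u)>0$ for some $u\in\Act_W(i)$. A \emph{path in $W$} follows such edges, and may have length zero. A nonempty $B\subset W$ is a \emph{source} of $W$ if no edge of $W$ leads from $W\setminus B$ into $B$.

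\begin{definition}
For a viable $W$, a nonempty $B\subset W$, $\theta\in\RR^d$ and $\Psi\in[0,\infty)^B$, let
$$(T^-\Psi)_i\df\min_{u\in\Act_W(i)}\sum_{j\in B}p(j\,|\,i,u)\,\E^{\theta\cdot c(i,u,j)}\Psi_j$$
for $i\in B$. Define $T^+$ in the same way with a maximum, and set
$$\lambda^\pm_{W,B}(\theta)\df\lim_{m\to\infty}\frac1m\log\max_{i\in B}\bigl((T^\pm)^m\one\bigr)_i.$$
\end{definition}

The limits exist in $[-\infty,\infty)$ by submultiplicativity, and their exponentials are continuous in $\theta$. By backward induction, $((T^-)^m\one)_i$ and $((T^+)^m\one)_i$ are the least and greatest values of
$$\Exp_i\bigl[\E^{\theta\cdot Y_m};\ X_0,\dotsc,X_m\in B\bigr]$$
over controls that use only actions in $\Act_W$. Here $\Exp_i$ refers to $X_0=i$. The following fact is standard.

\begin{lemma}\label{L2.1}
Let $T$ be either operator and $\lambda$ its growth rate.
\begin{itemize}
\item[(a)] $T\Psi=\E^\lambda\Psi$ for some nonzero $\Psi\ge0$.
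\item[(b)] If $\lambda'>\lambda$, then $T\Psi\le\E^{\lambda'}\Psi$ for some strictly positive $\Psi$.
\end{itemize}
\end{lemma}

\begin{proof}
The map $T$ is continuous, monotone and positively homogeneous. For $\delta>0$, Brouwer's theorem gives a strictly positive probability vector with $T\Psi^\delta+\delta\one=\mu_\delta\Psi^\delta$. Iterating $T\Psi^\delta\le\mu_\delta\Psi^\delta$ shows that $\mu_\delta\ge\E^\lambda$. A limit point $(\Psi,\mu)$ as $\delta\downarrow0$ satisfies $T\Psi=\mu\Psi$, and iterating this shows that $\mu\le\E^\lambda$. Both parts follow.
\end{proof}

\section{Nested dynamic programming inequalities}\label{S3}

By a \emph{family} we mean l.s.c.\ functions $I_i\colon\RR^d\to[0,\infty]$, $i\in S$, that are infinite outside $D$. Given a family, let
$$S_0\df\{i\in S\colon I_i\not\equiv\infty\}.$$
Let $A$ be the smallest set that contains $S_0$ and every state $i$ with $\Act_A(i)\ne\emptyset$. It is obtained by adding states one at a time. Hence from any state of $A$ the controller can reach $S_0$ surely in at most $s$ steps.

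When $I_i(x)<\infty$, we write $\theta\in\partial I_i(x)$ if
$$I_i(x')\ge I_i(x)+\theta\cdot(x'-x)+o(|x'-x|)\quad\text{as }x'\to x.$$
A \emph{contact} is a triple $(x,\theta,B)$, with $\emptyset\ne B\subset S$, such that the functions $I_j$, $j\in B$, have a common finite value $z$ at $x$, and $\theta\in\partial I_j(x)$ for all $j\in B$. To a contact we attach
\begin{equation}\label{E-Wb}
W\df\{j\in S\colon I_j(x)\le z\},\qquad b\df\theta\cdot x-z.
\end{equation}
Replacing $B$ by a nonempty subset gives a contact with the same $W$ and $b$.

\begin{definition}
A family is \emph{consistent} if the following hold.
\begin{itemize}
\item[(D0)] $o\in A$, and each state of $S_0$ is reached from $o$ by a path in $A$.
\item[(D1)] For all $i$ and $x$,
$$I_i(x)\ge\min_{u\in\Act}\,\max\{I_j(x)\colon p(j\,|\,i,u)>0\}.$$
\item[(D2)] $\lambda^-_{W,B}(\theta)\le b$ at every contact.
\item[(D3)] $\lambda^+_{W,B}(\theta)\ge b$ at every contact for which $B$ is a source of $W$.
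\end{itemize}
\end{definition}

By (D1), the sets $W$ in \eqref{E-Wb} are viable, so (D2) and (D3) make sense. The sets $S_0$ and $A$ are then viable too. Informally, (D2) says that the probability present near $x$ can be carried forward in time without exceeding the prescribed bounds. Condition (D3) says that this probability has somewhere to come from.

\begin{theorem}\label{T3.1}
For any finite model and initial state, a family $(I_i)$ is the profile of an admissible control if and only if it is consistent. The control can then be chosen so that $\{M_n\}$ also satisfies the LDP with rate function $\min_iI_i$.

In particular, the attainable rate functions of $\{M_n\}$ are exactly the pointwise minima of consistent families.
\end{theorem}

\begin{remark}\label{R3.1}
If every pure stationary policy gives an irreducible chain, then $S$ is the only nonempty viable set, and its only source is $S$. So (D1) forces all $I_i$ to equal one function $I$. The system collapses to $I\not\equiv\infty$ and
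$$\lambda^-_{S,S}(\theta)\le\theta\cdot x-I(x)\le\lambda^+_{S,S}(\theta)\quad\text{for }\theta\in\partial I(x).$$
Section~\ref{S6} shows how far the general case is from this.
\end{remark}

We begin with necessity.

\begin{lemma}\label{L3.1}
The profile $(I_i)$ of any control is consistent.
\end{lemma}

\begin{proof}
From a state outside $A$, every action leads outside $A$ with probability at least $p_*$. Hence
\begin{equation}\label{E-trap}
\Prob(X_n\notin A)\ge p_*^{\,n-m}\,\Prob(X_m\notin A),\qquad m\le n.
\end{equation}
By \eqref{E-upper}, the left side decays faster than any exponential. So the chain stays in $A$, and uses only actions in $\Act_A$, almost surely. Each state of $S_0$ is visited with positive probability, and (D0) follows.

Define $I_{i,u}$ like $I_i$, with the event $\{Z_n=u\}$ added. Then $I_i=\min_uI_{i,u}$. Also $I_j\le I_{i,u}$ whenever $p(j\,|\,i,u)>0$, because $|M_{n+1}-M_n|\le2C/n$. This gives (D1).

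Now fix a contact $(x,\theta,B)$, with its $z$, $W$ and $b$. Choose $\gamma,r>0$ such that $I_j\ge z+4\gamma$ on the closed ball of radius $2r$ about $x$, for all $j\notin W$. Call a time $l$ \emph{bad} if $|M_l-x|\le r$ and either $X_l\notin W$ or $Z_l\notin\Act_W(X_l)$. In the second case $X_{l+1}\notin W$ with conditional probability at least $p_*$. So by \eqref{E-upper}, a large time $l$ is bad with probability at most $\E^{-l(z+3\gamma)}$.

Take $h\in(0,1)$ with $2Ch\le r$ and $(1-h)(z+3\gamma)\ge z+2\gamma$, and put $m=\lfloor hn\rfloor$. Let $G_n$ be the event that some time in $[n-m,n+m]$ is bad. For large $n$,
\begin{equation}\label{E-bad}
\Prob(G_n)\le\E^{-n(z+\gamma)}.
\end{equation}
By the definition of a contact, there is $\omega(h)\ge0$, tending to $0$ with $h$, such that $\theta\cdot x'-I_j(x')\le b+h\omega(h)$ for $j\in B$ and $|x'-x|\le2Ch$. So \eqref{E-upper} gives
\begin{multline}\label{E-tilt}
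\Exp\bigl[\E^{\theta\cdot Y_l};\,X_l\in B,\ |M_l-x|\le2Ch\bigr]\\
\le\E^{l(b+h\omega(h))+o(l)}.
\end{multline}
For a state $i\in B$ to be chosen, take $E_n$ as in \eqref{E-lower}, and let $n$ run through that subsequence. On $E_n$ we have $Y_n=nx+o(n)$. For large $n$ we also have $|M_l-x|\le2Ch$ on $E_n$ whenever $|l-n|\le m$.

To prove (D2), we may assume that $\lambda\df\lambda^-_{W,B}(\theta)$ is finite. Choose $i$ to maximize the eigenvector in Lemma~\ref{L2.1}(a). Then $((T^-)^m\one)_i\ge\E^{m\lambda}$ for all $m$. On $E_n$, modify the control from the first time in $[n,n+m)$ at which it selects an action outside $\Act_W$, so that only actions in $\Act_W$ are used. The probability that a modification occurs is at most $\Prob(G_n)$. Comparing the two controls, we get
\begin{multline*}
\Prob(E_n)\E^{m\lambda}\le\Exp\bigl[\E^{\theta\cdot(Y_{n+m}-Y_n)};\,E_n,\,X_{n+m}\in B\bigr]\\
+\E^{C|\theta|m}\,\Prob(G_n).
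\end{multline*}
By \eqref{E-tilt}, the expectation is at most
$$\exp\bigl(-nz+mb+2nh\omega(h)+o(n)\bigr).$$
Together with \eqref{E-lower} and \eqref{E-bad}, this yields
$$\lambda\le\max\bigl\{b+2\omega(h),\ C|\theta|-\gamma/h\bigr\}.$$
Letting $h\downarrow0$ proves (D2).

To prove (D3), let $B$ be a source, take any $i\in B$, and take any real $\lambda>\lambda^+_{W,B}(\theta)$. On $E_n\setminus G_n$, the states $X_{n-m},\dotsc,X_n$ form a path in $W$ that ends in $B$. So they all lie in $B$, and the actions used lie in $\Act_W$. Conditioning at time $n-m$ and applying \eqref{E-tilt}, we obtain
\begin{align*}
\Prob(E_n\setminus G_n)&\le\E^{-n\theta\cdot x+o(n)}\,\Exp\bigl[\E^{\theta\cdot Y_n};\,E_n\setminus G_n\bigr]\\
&\le\E^{-n\theta\cdot x+(n-m)(b+h\omega(h))+m\lambda+o(n)}.
\end{align*}
The left side is at least $\E^{-nz-o(n)}$, by \eqref{E-lower} and \eqref{E-bad}. Hence $b\le\lambda+\omega(h)$, and (D3) follows.
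\end{proof}

\section{Construction of the control}\label{S4}

Fix a consistent family. We first build a control that keeps all probabilities below the prescribed bounds. We then add rare excursions that attain these bounds without violating any of them on the way.

For $i\in S_0$, $k\ge1$, $\eta>0$, and $\xi=(t,y)\in(0,\infty)\times\RR^d$, define
\begin{align*}
F_i^k(\xi)&\df\min_{x\in D}\,\bigl\{tI_i(x)+k|y-tx|\bigr\},\\
\phi_i^{k,\eta}(\xi)&\df\min_{x\in D}\,\bigl\{tI_i(x)+\varrho(y-tx)\bigr\},
\end{align*}
where $\varrho(w)\df(\eta^2+k^2|w|^2)^{1/2}$. Any minimizer satisfies $I_i(x)\le\min I_i+2Ck$. So both functions are Lipschitz, with a constant $L_k$ that does not depend on $i$ or $\eta$. The function $F_i^k$ is positively homogeneous of degree one and nondecreasing in $k$. Moreover,
\begin{gather}
0\le F_i^k\le\phi_i^{k,\eta}\le F_i^k+\eta,\label{E-Fphi}\\
F_i^{k'}(t,y)\le F_i^k(t,y)+2Ct(k'-k)\label{E-Fk}
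\end{gather}
where \eqref{E-Fk} is for $k'\ge k$ and $y\in tD$. We write $\phi_i$ when $k$ and $\eta$ are fixed.

\begin{lemma}\label{L4.1}
For each $i\in S_0$ and $\xi$, there are a contact $(x,\theta,N)$ with $i\in N$, and a smooth function $\psi$, such that, with $W$ and $b$ as in \eqref{E-Wb},
\begin{gather*}
\nabla\psi(\xi)=(-b,\theta),\qquad\phi_j\le\psi\ \text{ for all }j\in W,\\
N=\{j\in W\colon\phi_j(\xi)=\psi(\xi)\}.
\end{gather*}
\end{lemma}

\begin{proof}
Let $x$ attain the minimum in $\phi_i(\xi)$. Put $z=I_i(x)$, $\theta=\nabla\varrho(y-tx)$, and $\psi(t',y')=t'z+\varrho(y'-t'x)$. The first two assertions are immediate. Define $N$ by the third, so that $i\in N$. If $j\in N$, then $I_j(x)=z$, and $x$ attains the minimum in $\phi_j(\xi)$. Thus for all $x'$,
$$tI_j(x')\ge tz+\varrho(y-tx)-\varrho(y-tx'),$$
which shows that $\theta\in\partial I_j(x)$.
\end{proof}

\subsection{The upper bounds}

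This subsection uses only (D1) and (D2).

\begin{lemma}\label{L4.2}
For each $k$ there are numbers $\varepsilon_n(k)\ge0$, tending to $0$ as $n\to\infty$, with the following property. For all $i\in S_0$ and $y\in nD$, some control keeps the chain in $S_0$ and satisfies
$$\sum_{m=0}^n\Exp_i\bigl[\E^{F^k_{X_m}(n+m,\,y+Y_m)}\bigr]\le\E^{F_i^k(n,y)+n\varepsilon_n(k)}.$$
\end{lemma}

\begin{proof}
Fix $\eta>0$. Let $Q_n$ be the compact set of points $(t,y)$ with $1\le t\le2$, $nt$ an integer, and $y\in tD$. Define a continuous function $V_n$ on $S_0\times Q_n$ by the backward recursion
\begin{multline}\label{E-DP}
\E^{nV_n(i,\xi)}=\E^{n\phi_i(\xi)}\\
+\min_{u\in\Act_{S_0}(i)}\sum_{j\in S_0}p(j\,|\,i,u)\,\E^{nV_n(j,\,\xi+(1,c(i,u,j))/n)},
\end{multline}
with the last term omitted when $t=2$. We claim that
$$a\df\limsup_{n\to\infty}\max_{S_0\times Q_n}\bigl[V_n(i,\xi)-\phi_i(\xi)-\eta(2-t)\bigr]\le0.$$
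Given this, \eqref{E-Fphi} shows that the minimizing actions in \eqref{E-DP}, started at $\xi=(1,y/n)$, satisfy the assertion with $2\eta+o(1)$ in place of $\varepsilon_n(k)$, uniformly in $i$ and $y$. Since $\eta$ is arbitrary, the lemma follows.

The $V_n$ are uniformly bounded, so $a$ is finite. Suppose that $a>0$. Pass to a subsequence along which the maxima tend to $a$ and the maximizers tend to some $(i,\xi^*)$. Apply Lemma~\ref{L4.1} at this point. By (D2) and Lemma~\ref{L2.1}(b), the operator $T^-$ for $(W,N,\theta)$ admits a strictly positive $\Psi$ with $T^-\Psi\le\E^{b+\eta/2}\Psi$. Put
$$\chi(\xi)\df\psi(\xi)+\eta(2-t)+|\xi-\xi^*|^2,$$
and let $(j_n,\xi_n)$ attain
$$a_n\df\max_{N\times Q_n}\bigl[V_n(j,\xi)-\chi(\xi)-\tfrac1n\log\Psi_j\bigr].$$
Since $\psi(\xi^*)=\phi_i(\xi^*)$, we have $a_n\ge a-o(1)$. Since $\psi\ge\phi_j$ for $j\in N$, we have $a_n\le a-|\xi_n-\xi^*|^2+o(1)$. Therefore $a_n\to a$ and $\xi_n\to\xi^*$.

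Divide \eqref{E-DP} at $(j_n,\xi_n)$ by $\exp(na_n+n\chi(\xi_n))$. The left side becomes $\Psi_{j_n}$. The first term on the right is at most $\E^{-na_n}$, which tends to $0$. In particular, the last term is present for large $n$. Bound it by using an action $u\in\Act_W(j_n)$ that attains $(T^-\Psi)_{j_n}$. Only states $j\in W$ then occur.

If $j\in W\setminus N$, the definition of $a$ bounds the corresponding term by $\exp\bigl(n[\phi_j(\xi^*)-\psi(\xi^*)+o(1)]\bigr)$, which tends to $0$. If $j\in N$, we use the definition of $a_n$ and $\nabla\chi(\xi^*)=(-b-\eta,\theta)$ to bound it by
$$p(j\,|\,j_n,u)\,\Psi_j\,\E^{\theta\cdot c(j_n,u,j)-b-\eta+o(1)}.$$
Summing gives $\Psi_{j_n}\le\E^{-\eta/2}\Psi_{j_n}+o(1)$. This is impossible, because $\Psi$ is strictly positive.
\end{proof}

\begin{lemma}\label{L4.3}
Let $1\le k(n)\uparrow\infty$. There are a sequence $\kappa(n)\uparrow\infty$ with $1\le\kappa(n)\le k(n)$, and numbers $0\le g(l)=o(l)$, with the following property. Put
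$$H_l\df\exp F^{\kappa(l)}_{X_l}(l,Y_l).$$
After any history of length $n\ge1$ that ends in $S_0$, some continuation keeps the chain in $S_0$ and satisfies
$$\Exp[H_l\,|\,\text{history}]\le\E^{g(l)}H_n\qquad\text{for all }l\ge n.$$
\end{lemma}

\begin{proof}
Let $\kappa$ run through the partial sums of the harmonic series, and keep each value so long that $\kappa\le k$ and
$$\delta_m\df\varepsilon_m(\kappa(m))+4C\bigl(\kappa(2m)-\kappa(m)\bigr)\to0.$$
On each interval $[m,2m]$, for $m=n,2n,4n,\dotsc$, use the control of Lemma~\ref{L4.2} with parameter $\kappa(m)$. By \eqref{E-Fk}, for $m\le l\le2m$, the conditional mean of $H_l$ at time $m$ is at most $\E^{m\delta_m}H_m$. The sum of $m\delta_m$ over those $m=2^jn$ that do not exceed $l$ is at most
$$g(l)\df2\sqrt l\,\sup_m\delta_m+2l\sup_{m\ge\sqrt l}\delta_m.$$
This is $o(l)$, and does not depend on $n$.
\end{proof}

We call this continuation the \emph{holding control}.

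\subsection{The lower bounds}

\begin{definition}
A \emph{route} to $i$ consists of a viable set $W\subset S_0$ containing $i$, a starting state $i'\in W$, a velocity $v\in D$, and a rate $\ell\ge0$, with the following property. For all large $m$, some control of deterministic duration $m+O(1)$ starts at $i'$ and keeps the chain in $W$. On a \emph{success} event of probability $\E^{-m\ell+o(m)}$, it ends at $i$ with total cost $mv+o(m)$.
\end{definition}

The probability of success is prescribed from above as well as from below. We need both bounds.

\begin{lemma}\label{L4.4}
Fix $k$ and $\eta$. For each $i\in S_0$ and $\xi$, there is a route $(W,i',v,\ell)$ to $i$ such that $\max_{j\in W}\phi_j(\xi)\le\phi_i(\xi)$ and
$$\phi_{i'}\bigl(\xi-h(1,v)\bigr)+h\ell\le\phi_i(\xi)+o(h)\quad\text{as }h\downarrow0.$$
\end{lemma}

\begin{proof}
We use induction on the number of states $j\in S_0$ with $\phi_j(\xi)<\phi_i(\xi)$. Apply Lemma~\ref{L4.1}, and let $B$ be the set of states from which a path in $W$ leads to $i$. This is a source of $W$.

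Suppose first that some $j\in B$ lies outside $N$. Then $\phi_j(\xi)<\phi_i(\xi)$, so the lemma holds for $j$, with a route $(W',i',v,\ell)$. Append to it an attempt to follow a fixed path in $W$ from $j$ to $i$. After any failure, use actions in $\Act_{W\cup W'}$ for the remaining steps. The probability of success changes by a constant factor. So $(W\cup W',i',v,\ell)$ is the required route.

Suppose now that $B\subset N$. By (D3), $\lambda^+_{W,B}(\theta)\ge b$. Take actions $u_j\in\Act_W(j)$, $j\in B$, that attain the maximum for the eigenvector of $T^+$ in Lemma~\ref{L2.1}(a). The matrix
$$R_{jj'}\df p(j'\,|\,j,u_j)\,\E^{\theta\cdot c(j,u_j,j')},\qquad j,j'\in B,$$
has spectral radius at least $\E^b$. So it has an irreducible diagonal block with Perron root $\E^\lambda\ge\E^b$ and a strictly positive eigenvector $\Psi$. On this block define the twisted kernel
$$q(j'\,|\,j)\df\E^{-\lambda}R_{jj'}\Psi_{j'}/\Psi_j.$$
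Let $v$ be the stationary mean of $c(j,u_j,j')$ under $q$, let $i'$ be any state of the block, and put $\ell=\theta\cdot v-\lambda$.

Round $m$ down to a multiple of the period of $q$. Start at $i'$, use $u_j$ on the block, and use any action in $\Act_W$ elsewhere. Consider the event that the chain stays in the block, $X_m=i'$, and $|Y_m-mv|\le m^{2/3}$. Its probability under $q$ is bounded away from zero for large $m$, by the convergence theorem for finite chains and Chebyshev's inequality. The true probability of each of its paths is $\E^{m\lambda-\theta\cdot Y_m}$ times its probability under $q$. So the event has probability $\E^{-m\ell+o(m)}$, and in particular $\ell\ge0$. Appending a path in $W$ from $i'$ to $i$ gives a route.

Finally, $\phi_j(\xi)\le\psi(\xi)=\phi_i(\xi)$ on $W$, and
\begin{align*}
\phi_{i'}\bigl(\xi-h(1,v)\bigr)&\le\psi(\xi)-h(\theta\cdot v-b)+o(h)\\
&\le\phi_i(\xi)-h\ell+o(h),
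\end{align*}
because $\lambda\ge b$.
\end{proof}

\begin{lemma}\label{L4.5}
Let $z=I_i(x)<\infty$, $k\ge1$, and $\epsilon>0$. For all large $n$ there are a weight $\alpha\in(0,n^{-4}]$, a control started at $o$, and a stopping time $\tau\in[2s,n]$, such that $X_l\in S_0$ for $2s\le l\le\tau$, and the following hold.
\begin{itemize}
\item[(a)] For some deterministic $n'\in[(1-\epsilon)n,n]$,
$$\alpha\,\Prob\bigl(\tau=n',X_\tau=i,|Y_\tau-nx|\le\epsilon n\bigr)\ge\E^{-n(z+\epsilon)}.$$
\item[(b)] For all $l\ge2s$,
$$\alpha\,\Exp\bigl[\E^{F^k_{X_l}(l,Y_l)};\ l\le\tau\bigr]\le n^{-4}.$$
\end{itemize}
\end{lemma}

\begin{proof}
Put $C'=2C+z+2$. Choose $0<\eta<1/k$ with
$$C'\eta<\epsilon,\qquad(2+L_kC')\eta<\epsilon/2.$$
In this proof $\phi_j=\phi_j^{1/\eta,\,\eta}$, so that $F_j^k\le\phi_j$.

We first plan a trajectory backward in time. Let $K=\{(t,y)\colon\eta\le t\le1,\ |y|\le2C\}$. For each $j\in S_0$ and $\xi\in K$, Lemma~\ref{L4.4} gives a route $(W,j',v,\ell)$ to $j$, and a number $0<h\le\eta/2$ with $h\ell\le\eta$, such that
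\begin{align}
\phi_{j'}\bigl(\xi-h(1,v)\bigr)+h\ell&<\phi_j(\xi)+\eta h,\label{E-leg1}\\
\max_{j''\in W}\phi_{j''}(\xi)&<\phi_j(\xi)+\eta.\label{E-leg2}
\end{align}
These inequalities persist near $\xi$. So finitely many routes and values of $h$ serve all of $S_0\times K$.

Start at $(i,(1,x))$, and replace $(j,\xi)$ by $(j',\xi-h(1,v))$ until $t<\eta$. This takes finitely many steps, and $|y|\le|x|+C\le2C$ throughout. List the resulting pairs in increasing order of time as $(i_a,\xi_a)$, $0\le a\le\bar a$. The last pair is $(i,(1,x))$, and $\xi_0=(t_0,y_0)$ has $0<t_0<\eta$. Let $W_a$, $\ell_a$, $h_a$ belong to the route from $i_{a-1}$ to $i_a$. Put
$$\sigma_a\df\sum_{a'=1}^ah_{a'}\ell_{a'},\qquad w\df z+2\eta-\sigma_{\bar a}.$$
Since $\phi_i(1,x)\le z+\eta$, summing \eqref{E-leg1} gives
\begin{equation}\label{E-budget}
\phi_{i_a}(\xi_a)\le w+\sigma_a,\qquad0\le a\le\bar a.
\end{equation}
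For $a=0$ this shows that $w\ge0$. It also shows that $y_0$ is within $\eta(z+2\eta)$ of $t_0D$. Hence $|\xi_0|\le(C+z+2)\eta$.

The control first attempts a simple path in $A$ from $o$ to $i_0$, which exists by (D0). If the chain leaves this path, it is steered to $S_0$ and kept there, and $\tau=2s$. Otherwise the routes are run in order, route $a$ with $m=\lfloor nh_a\rfloor$. Then $\tau$ is the end of the first route that fails, or of the last route if none fails. Set $\alpha=\E^{-n(w+\epsilon/2)}$, which is at most $n^{-4}$ for large $n$.

All routes succeed with probability $\E^{-n\sigma_{\bar a}+o(n)}$. In that case they end in state $i$ at a deterministic time $n'$, with
$$(n',Y_{n'})/n=(1,x)-\xi_0+o(1).$$
Since $t_0>0$, $|\xi_0|<\epsilon$ and $2\eta<\epsilon/2$, we get $\tau\le n$ and (a).

Route $a$ is started with probability
$$\E^{-n\sigma_{a-1}+o(n)}\le\E^{-n(\sigma_a-\eta)+o(n)}.$$
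While it runs, whether or not it succeeds, $X_l\in W_a$. Also, the distance from $(l,Y_l)/n$ to $\xi_a$ is at most $|\xi_0|+2Ch_a+o(1)\le C'\eta+o(1)$. So \eqref{E-leg2} and \eqref{E-budget} give
$$\tfrac1nF^k_{X_l}(l,Y_l)\le w+\sigma_a+\eta+L_kC'\eta+o(1).$$
A failure on the initial path contributes only a constant to the expectation in (b). Thus, uniformly in $l$, this expectation is at most $\exp\bigl(n[w+(2+L_kC')\eta]+o(n)\bigr)$. After multiplication by $\alpha$ it is exponentially small, which proves (b).
\end{proof}

\subsection{Proof of Theorem~\ref{T3.1}}

Necessity is Lemma~\ref{L3.1}. For sufficiency, choose a sequence of pairs $(i_a,x_a)$, $a\ge1$, with $I_{i_a}(x_a)<\infty$. Choose it so that, for each $i$, the points $(x_a,I_i(x_a))$ with $i_a=i$ are dense in the finite part of the graph of $I_i$.

Take $n_0\ge2s$, and integers $1\le k(n)\le n$ that increase to infinity sufficiently slowly. Then for all $n\ge n_0$ and $a\le k(n)$, the conclusion of Lemma~\ref{L4.5} holds at $n$ for $(i_a,x_a)$, with $k=k(n)$ and $\epsilon=1/k(n)$. Call the resulting control \emph{excursion} $(n,a)$, and let $\alpha_{n,a}$ be its weight. The weights sum to at most $\sum_{n\ge2}n^{-3}<1$.

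Define $Z$ as follows. At time zero, select excursion $(n,a)$ with probability $\alpha_{n,a}$. With the remaining probability, steer the chain to $S_0$, keep it there, and put $\tau=2s$. From time $\tau$ on, use the holding control of Lemma~\ref{L4.3}.

For $l\ge2s$ we have $X_l\in S_0$. An excursion $(n,a)$ stops by time $n$, and $\kappa(m)\le k(n)$ for $m\le n$. We sum Lemma~\ref{L4.5}(b) over the possible values of $l\wedge\tau$, then over $a$ and $n$. This gives
$$\Exp H_{l\wedge\tau}\le\text{const}+\sum_nn^{-2}.$$
Hence $\Exp H_l\le\E^{g(l)}\Exp H_{l\wedge\tau}\le\E^{o(l)}$. For $i\in S_0$, a nonempty closed $K\subset D$ and fixed $k$, Markov's inequality now yields
\begin{multline*}
\limsup_{l\to\infty}\tfrac1l\log\Prob(X_l=i,\,M_l\in K)\\
\le-\min_{x\in D}\bigl\{I_i(x)+k\operatorname{dist}(x,K)\bigr\}.
\end{multline*}
As $k\to\infty$, the minimum increases to $\inf_KI_i$, by compactness and lower semicontinuity. This proves $I_i^Z\ge I_i$ for all $i$, and the upper bound of the LDP.

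Next fix $a$, and apply Lemma~\ref{L4.5}(a). For \emph{every} large $n$, there is an event of probability at least $\exp(-nI_{i_a}(x_a)-o(n))$ on which $X_{n'}=i_a$ and $Y_{n'}=nx_a+o(n)$, where $n'=n-o(n)$. On this event both $M_{n'}$ and $M_n$ equal $x_a+o(1)$.

The statement about $M_{n'}$ gives $I^Z_{i_a}(x_a)\le I_{i_a}(x_a)$. By density and the lower semicontinuity of $I_i^Z$, we get $I_i^Z\le I_i$ everywhere. The statement about $M_n$, again with density, gives the lower bound of the LDP. This completes the proof.

\section{Equivalent programs for constrained problems}\label{S5}

Let $f_0,\dotsc,f_r\colon\RR^d\to\RR$ be continuous, and let $\mathcal J$ be the set of vectors $(J_{f_0}(Z),\dotsc,J_{f_r}(Z))$ over all admissible controls.

\begin{theorem}\label{T5.1}
The following hold for any finite model and initial state.
\begin{itemize}
\item[(i)] $\mathcal J$ consists of the vectors with coordinates $\max_{i,x}(f_k(x)-I_i(x))$, where $(I_i)$ is consistent. Each is attained by a control under which $\{M_n\}$ satisfies the LDP.
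\item[(ii)] $\mathcal J$ is compact. Hence, under any feasible constraint that confines $(J_{f_1},\dotsc,J_{f_r})$ to a closed set, $J_{f_0}$ attains its minimum and its maximum.
\item[(iii)] Minimizing $J_{f_0}$ subject to $J_{f_k}\le\beta_k$, $1\le k\le r$, is equivalent to the following program in $\beta_0$ and a family $(I_i)$:
\begin{align*}
&\text{Minimize }\beta_0\text{ subject to:}\\
&I_i\ge f_k-\beta_k\quad\forall\,i\in S,\ 0\le k\le r,\\
&o\in A,\quad\text{(D1)},\quad\text{(D2)}.
\end{align*}
\end{itemize}
\end{theorem}

\begin{proof}
Part (i) follows from \eqref{E-J} and Theorem~\ref{T3.1}.

For (iii), the profile of a feasible control is feasible for the program, with $\beta_0=J_{f_0}(Z)$. Conversely, given a feasible family, steer the chain to $S_0$ and then use the holding control, with no excursions. This requires only $o\in A$, (D1) and (D2). As above we get $I_i^Z\ge I_i$, so $J_{f_k}(Z)\le\beta_k$ for $0\le k\le r$.

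For (ii), take any sequence of controls, with profiles $(I_i^\nu)$. By \cite[Theorem~7.6]{RW}, along a subsequence each $I_i^\nu$ epi-converges to an l.s.c.\ function $I_i$, possibly identically infinite. This means that $\liminf I_i^\nu(x^\nu)\ge I_i(x)$ whenever $x^\nu\to x$, and that $I_i^\nu(x^\nu)\to I_i(x)$ for some such sequence. Since $D$ is compact, the maxima in \eqref{E-J} converge to those of $(I_i)$. So it suffices to show that $(I_i)$ is consistent.

Define $S_0$ and $A$ from $(I_i)$. For large $\nu$, we have $\min I_j^\nu>\log(1/p_*)$ for $j\notin S_0$, and $I_j^\nu\not\equiv\infty$ for $j\in S_0$. By \eqref{E-upper} and \eqref{E-trap}, the $\nu$th control keeps the chain in $A$. It also visits each state of $S_0$ with positive probability, which gives (D0). For (D1), take $x^\nu\to x$ with $I_i^\nu(x^\nu)\to I_i(x)$, and pass to a subsequence along which the minimizing action in (D1) is constant.

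Now let $(x,\theta,B)$ be a contact of $(I_i)$, with its $z$, $W$ and $b$. Then $\theta\in\partial(\min_{j\in B}I_j)(x)$. By \cite[Proposition~8.5]{RW}, there is a $C^1$ function $\chi$ with $\nabla\chi(x)=\theta$ such that $\min_{j\in B}I_j-\chi$ has a strict local minimum at $x$. Let $x^\nu$ minimize $\min_{j\in B}I_j^\nu-\chi$ over a small closed ball about $x$. Epi-convergence gives
$$x^\nu\to x,\qquad z^\nu\df\min_{j\in B}I_j^\nu(x^\nu)\to z.$$
Along a subsequence, $W'\df\{j\colon I_j^\nu(x^\nu)\le z^\nu\}$ does not depend on $\nu$, and then $W'\subset W$. Put $B'=B\cap W'$, which is nonempty. For large $\nu$, the triple $(x^\nu,\nabla\chi(x^\nu),B')$ is a contact of $(I_i^\nu)$. Passing to the limit, we get $\lambda^-_{W',B'}(\theta)\le b$. If $B'$ is a source of $W'$, we also get $\lambda^+_{W',B'}(\theta)\ge b$.

If $B$ is a source of $W$, then $B'$ is a source of $W'$. Since $\lambda^+_{W,B}\ge\lambda^+_{W',B'}$, this proves (D3).

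For (D2), let $\lambda=\lambda^-_{W,B}(\theta)$, and take $\Psi$ from Lemma~\ref{L2.1}(a). Carry out the preceding argument with $B$ replaced by the support of $\Psi$. An action in $\Act_{W'}(j)$ belongs to $\Act_W(j)$, and gives no mass to $B\setminus B'$. So the operator for $(W',B',\theta)$ satisfies $T^-\Psi\ge\E^\lambda\Psi$ on $B'$, where $\Psi$ is strictly positive. Hence $\lambda\le\lambda^-_{W',B'}(\theta)\le b$.
\end{proof}

\section{Comments on the dependence on the state}\label{S6}

We start with the uncontrolled example of \cite{CH04} that is discussed in \cite{AB}.

\begin{example}
Let $p_{11}=1$, $p_{22}=\rho\in(0,1)$, $p_{21}=1-\rho$, and $o=2$. The cost is $0$ in state $1$ and $1$ in state $2$. Put $a=-\log\rho$. The profile is $I_1(x)=ax$ on $[0,1]$ and $I_2(1)=a$, with infinite values elsewhere.

For $0<x<1$ the only contact has $\theta=a$ and $B=W=\{1\}$, and $\lambda^\pm_{W,B}(\theta)=0=b$. At $x=1$, the set $B=\{2\}$ is a source of $W=S$, and $\lambda^\pm_{W,B}(\theta)=\theta-a=b$ for every $\theta$. Formula \eqref{E-J} gives the risk-sensitive cost $\max\{0,1+\log\rho\}$. This includes the range $\log\rho>-1$, in which the multiplicative Poisson equation has no solution.
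\end{example}

\begin{example}
The killed values are needed. Take two absorbing states with costs $0$ and $1$, and an initial state with cost $1/2$. In one chain, the initial state jumps to each absorbing state with probability $1/2$. In another, it jumps to each with probability $1/4$, and otherwise stays.

In both chains the growth rates of $\Exp_i[\E^{\theta Y_n}]$ from the three states are $0$, $\theta$ and $\max\{0,\theta\}$. Yet the first rate function is finite only at $0$ and $1$, while the second equals $2\min\{x,1-x\}\log2$ on $[0,1]$. So, in contrast with Remark~\ref{R3.1}, the ordinary risk-sensitive values from all states do not determine the attainable rate functions.
\end{example}

Theorem~\ref{T3.1} tests a profile by local conditions. To test a rate function of $\{M_n\}$ alone, one must find a consistent family with that minimum. The next result shows that this search cannot be replaced by an effective test. The proof simulates a counter machine under threat of inspection, an idea used for multidimensional mean-payoff games in \cite{Velner}. A model is \emph{communicating} if any state can be reached from any other by a path in $S$.

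\begin{theorem}\label{T6.1}
The following problem is undecidable. Given a finite model with rational data and a finite union $G$ of rational polytopes, is there a control under which $\{M_n\}$ satisfies the LDP with the rate function equal to $0$ on $G$ and $\infty$ elsewhere?

This remains true for communicating models in which one state is reached within two steps with probability at least $1/4$, from every state and under every control.
\end{theorem}

\begin{proof}
A two-counter machine has finitely many instructions of three kinds: increment a counter and jump; test a counter, and either jump if it is zero or decrement it and jump elsewhere; halt. It is undecidable whether a given machine halts when started with zero counters \cite{Minsky}. Call each possible passage between instructions a \emph{branch}. It changes some counter $e\in\{1,2\}$ by $\delta\in\{1,0,-1\}$.

The first four coordinates of $Y_n$ are registers: a unit $r_0$, counters $r_1,r_2$, and a clock $r_3$. We define \emph{working states}, each with at most one linear \emph{invariant}. There is one for each instruction, with invariant $r_3=0$. The exception is the halting instruction, which has invariant $r_0=0$ and moves only to itself. Each branch passes through four further working states, in this order:
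\begin{enumerate}
\item A guard. Its invariant is $r_e=0$ if $\delta=0$, and $r_e\ge r_0$ if $\delta=-1$. It has none if $\delta=1$.
\item A state with invariant $r_3\le r_0$, and a loop that adds $1$ to $r_3$ and $\delta$ to $r_e$.
\item A state with invariant $r_3=r_0$.
\item A state with invariant $r_3\ge0$, and a loop that subtracts $1$ from $r_3$.
\end{enumerate}
The controller chooses the branches, and chooses whether to loop or move on. At a working state $i$, the chosen move occurs with probability $1/2$. Otherwise the chain enters an \emph{inspection state} $i^*$. There it stays with probability $1/2$, adding $1$ to a coordinate of its own, called flag $i$. Otherwise it moves to a single \emph{free state}.

At the free state, the controller may stay and add any vector in $\{-1,0,1\}^d$, or move to $o$. At $o$, three things happen with probability $1/3$ each: the chain stays and adds $1$ to $r_0$, it moves to the first instruction, or it moves to the free state. All other costs are zero. Actions are duplicated to obtain a common action space, and states not reachable from $o$ are deleted. The model has the stated properties, with the free state as the distinguished one.

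Let $G$ consist of the points of $[-1,1]^d$ at which all flags vanish, together with those at which, for some $i$, all flags other than flag $i$ vanish and the invariant of $i$ holds.

Suppose the machine does not halt. In working states, follow its computation and take each loop exactly $r_0$ times. Then the invariant of the current state always holds. If the free state is entered after time $1$, stay there at zero cost. Along these paths $M_n\in G$ for all $n$. If the free state is entered at time $1$, draw a target $x$ from a law that charges every point of a countable dense subset of $G$. Then keep $Y_n=\lfloor(n-1)x\rfloor$, coordinatewise. Under this control $\operatorname{dist}(M_n,G)=O(1/n)$ surely, and each open set that meets $G$ has probability bounded below for large $n$. So the LDP holds.

Suppose the machine halts after $T$ branches, and that some control gives the LDP. Put $L=3T+2$ and $\epsilon=1/(2T+8)$. Let $\Omega_n$ be the event that the chain loops $n$ times at $o$, moves to the first instruction, and stays in working states until time $Ln$. Then $\Prob(\Omega_n)\ge3^{-Ln}$.

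Consider a history of length $l\in(n,Ln]$ that is compatible with $\Omega_n$ and ends at a state $i$ whose invariant fails by more than $\epsilon n$. With conditional probability $2^{-n-1}$, the chain now enters $i^*$ and loops $n$ times. At $M_{l+n+1}$, flag $i$ is then at least $1/(L+2)$, and the invariant of $i$ fails by at least $\epsilon/(L+2)$. These conditions define a fixed closed set disjoint from $G$. By the LDP, the total probability of such histories decays faster than any exponential in $n$.

So for large $n$, some trajectory in $\Omega_n$ satisfies all invariants to within $\epsilon n$ up to time $Ln$. Along it $r_0=n$. In each branch, the first loop is taken between $(1-2\epsilon)n$ and $(1+2\epsilon)n$ times, and the second at most $(1+2\epsilon)n$ times. So each branch lasts at most $3n$ steps. By induction, after $m\le T$ branches, $r_1/n$ and $r_2/n$ are within $2m\epsilon$ of the true counters. Indeed, $(2T+1)\epsilon<1$, so each guard permits only the correct branch. The trajectory therefore reaches the halting state by time $Ln$. There the invariant $r_0=0$ fails by $n$, a contradiction.
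\end{proof}

\section{Future Directions}

The controls built here use unbounded memory and randomize with exponentially small probabilities. It would be interesting to identify the profiles of deterministic controls and of Markov controls. Our proofs also use the finiteness of $S$ and $\Act$, through the constant $p_*$ and the gaps between the values $I_j(x)$. Compact action spaces and general state spaces without irreducibility are left open.

\end{document}
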